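# PRODUCT-KERNEL ESTIMATION OF CONDITIONAL MUTUAL INFORMATION AND ITS DERIVATIVES: UNIFORM CONSISTENCY AT THE SHARP BANDWIDTH EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An estimator of conditional mutual information (CMI) that serves as a training objective must have accurate derivatives at parameters chosen from the data. Consistency and differentiability do not ensure this. We prove that a variant of the mixed-type Product-CMI estimator converges almost surely together with its first $k$ derivatives, uniformly on compact parameter sets of a regular model. The result covers every $k$ and all eight categorical–continuous configurations. With $D\ge1$ continuous coordinates and bandwidth $n^{-b}$, it holds for $0<b<1/\max\{D,2k\}$ and can fail for every $b$ above this threshold. In particular, derivatives of order below $D/2$ need only the bandwidth condition that is necessary for estimating the value. The data need not have a density, and soft categorical representations need not approach one-hot vectors. For values alone, no distributional assumption is required when either of the two compared variables is categorical.

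## 1 INTRODUCTION

Fair prediction, data repair, and invariant representation learning all call for a learned variable to satisfy a conditional-independence relation. Departures from such a relation are measured by

$$I(U;V\mid W)=\mathrm{KL}\big(P_{UVW}\,\|\,P_{U\mid W}P_{V\mid W}P_W\big).$$

When the variables depend on a parameter $\theta$, we write $I(\theta)$ for this quantity and consider

$$\min_\theta\ \big[\mathcal L_{\rm task}(\theta)+\tau I(\theta)\big],\qquad \tau\ge0. \tag{1}$$

Anonymous (2027) introduced Product-CMI for solving (1) with mixed-type data. Their main theorem gives convergence in probability at one fixed law. It assumes twice differentiable densities bounded above and away from zero, and a bandwidth with $h_n\to0$ and $nh_n^D/\log n\to\infty$. Their differentiable relaxation inherits this guarantee when all soft labels approach one-hot vectors.

An optimizer, however, selects $\theta$ using the sample, visits soft labels far from one-hot vectors, and follows derivatives. Derivatives are the main obstacle. The $k$th derivative of a kernel density estimate has variance of order $1/(nh^{D+2k})$, so it can diverge at bandwidths for which the density estimate converges.

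We show that the derivatives of the CMI estimate converge under a much weaker condition. We make two changes to Product-CMI: each observation is counted in its own neighborhood, and soft labels are averaged outside the logarithm. Our contributions are the following.

- **Uniform consistency of derivatives:** Derivatives through order $k$ converge almost surely and locally uniformly if $h_n\to0$, $nh_n^D\to\infty$, and $nh_n^{2k+\epsilon}\to\infty$ for some $\epsilon>0$ (Theorem 2, our main result).
- **Sharp bandwidth conditions:** The first two conditions are necessary, and the exponent $2k$ cannot be lowered when it exceeds $D$ (Theorem 3).
- **Consistency without densities or hardening:** The hard and soft estimators are strongly consistent without smoothness, positivity, or a one-hot limit. For bounded data we also remove the density assumptions for the original hard estimator (Theorem 1).

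## 2 RELATED WORK

**CMI estimation for mixed data.** Our closest predecessor is Anonymous (2027), whose kernels and four-mass ratio we retain. Gao et al. (2017), Rahimzamani et al. (2018), and Mesner & Shalizi (2021) study nearest-neighbor information estimators for laws without a joint density. These estimators are built from counts and provide no useful gradient. Our logarithmic moment condition also appears in the analysis of entropy estimation by Devroye & Györfi (2022). All of these results concern values at a fixed law.

**Kernel methods and their derivatives.** Chacón et al. (2011) give the asymptotics of density-derivative estimation, which are governed by the exponent $D+2k$. It is known that averaging can help. Cattaneo et al. (2014) analyze the density-weighted average derivative of Powell et al. (1989) at very small bandwidths. That estimator is a second-order U-statistic. We treat a logarithmic statistic with untrimmed random denominators, at every order and uniformly in a parameter. Our covering lemma is a weighted form of a standard tool in distribution-free regression (Devroye & Wagner, 1980; Devroye & Krzyżak, 1989).

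**Differentiable information estimation and categorical relaxations.** The consistency results for MINE (Belghazi et al., 2018) and for the kernel estimator underlying KNIFE (Pichler et al., 2022) concern values. Wen et al. (2020), Wadayama (2026), and Yu et al. (2026) obtain gradients of mutual information, or of a noise-smoothed version, through score functions. We are not aware of an earlier theorem giving uniform consistency of the derivatives of a mixed-type CMI estimator, or of the threshold $\max\{D,2k\}$.

Our relaxation is a multilinear extension (Owen, 1972). We evaluate it with the integral representation of the logarithm used by Merhav & Sason (2020). The proof also uses the classical equality in expectation of pathwise and likelihood-ratio derivatives (see Mohamed et al., 2020).

## 3 PRODUCT-CMI WITH A MULTILINEAR RELAXATION

### 3.1 Hard Mixed-Type Estimator

Each of $U,V,W$ takes values in a finite set or a Euclidean space. We call variables of the second kind continuous, although their laws may be atomic or singular. Write $Z=(U,V,W)$ as $(Y,X)$, where the label $Y\in\mathcal Y$ collects the categorical coordinates and $X\in\mathbb R^D$ collects the others. For $S\subseteq\{U,V,W\}$, set

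$$K_S(z,z')=\mathbf 1\{y_S=y'_S\}\exp\Big(-\frac{\|x_S-x'_S\|^2}{2h^2}\Big),\qquad L_{S,i}=\sum_{j\ne i}K_S(Z_i,Z_j).$$

Sums over $S$ run through $UVW,W,UW,VW$, with respective signs $\varsigma_S=+1,+1,-1,-1$. The original estimator and our hard estimator are

$$\widehat I^{\,\circ}_n=\frac1n\sum_{i,S}\varsigma_S\log L_{S,i},\qquad \widehat I^{\rm H}_n=\frac1n\sum_{i,S}\varsigma_S\log(1+L_{S,i}). \tag{2}$$

### 3.2 Differentiable Categorical Relaxation

A soft observation is a pair $(p_i,X_i)$, where $p_i$ is a probability vector on $\mathcal Y$. It represents the randomized label $Y_i\sim p_i$, and the target is the CMI of $Z_i=(Y_i,X_i)$. We define $\widehat I_n^{\rm S}$ as the expectation of $\widehat I_n^{\rm H}$ over independent draws of these labels, with the soft observations held fixed. For one-hot vectors the two estimators coincide.

### 3.3 Practical Implementation

The expectation can be computed without enumerating label assignments. Let $p_{S,i}$ be the marginal of $p_i$ on the labels in $S$, and let $G_{S,ij}$ be the Gaussian factor of $K_S(Z_i,Z_j)$. The identity

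$$\log(1+x)=\int_0^\infty \frac{e^{-t}}t\,(1-e^{-tx})\,dt \tag{3}$$

and independence give $\widehat I_n^{\rm S}=n^{-1}\sum_{i,S}\varsigma_S\sum_y p_{S,i}(y)\Lambda_{S,i}(y)$, where

$$\Lambda_{S,i}(y)=\int_0^\infty\frac{e^{-t}}t\Big[1-\prod_{j\ne i}\big\{1-p_{S,j}(y)(1-e^{-tG_{S,ij}})\big\}\Big]dt. \tag{4}$$

This expression is smooth in the $X_i$ and polynomial in the $p_i$. Each quadrature node requires $O(|\mathcal Y|n^2)$ operations. Our theorems concern the exact integral.

## 4 STATISTICAL GUARANTEES

This section states the results. Appendix A contains all proofs.

### 4.1 Assumptions and Local-Mass Expansion

Let $\Theta\subset\mathbb R^m$ be open. We index a parameter derivative $\partial^\alpha$ by a labelled list $\alpha$ of coordinate directions, and write $\pi\vdash\alpha$ for a set partition of that list. For $T\in\{W,VW\}$, let $f_T=dP_{UT}/d(P_U\otimes P_T)$, with $f_T=\infty$ on the singular part. Thus $I(U;T)=\mathbb E\log f_T$.

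**A1 (Sampling).** We observe $(p_i,X_i)=(p_\theta(\xi_i),x_\theta(\xi_i))$ for i.i.d. inputs $\xi_i$. The resulting law of $Z_i$ is $P_\theta$.

**A2 (Bandwidth).** If $D\ge1$, then $h_n\to0$ and $nh_n^D\to\infty$. If $D=0$, we set $h_n=1$.

**A3 (Integrability).** At least one of $U,V$ is categorical, or else $\mathbb E\log(1+\|X\|)<\infty$ and $\min\{I(U;W),I(V;W)\}<\infty$.

**A4 (Smooth representation).** The maps $\theta\mapsto(p_\theta(\xi),x_\theta(\xi))$ are $C^{k+1}$. Some $B(\xi)\ge1$ with all moments finite satisfies $\|\partial^\alpha x_\theta\|\le B$ and $|\partial^\alpha p_\theta(y)|\le Bp_\theta(y)$ for all $\theta$, $y$, and $1\le|\alpha|\le k+1$.

**A5 (Regular model).** The map $\theta\mapsto P_\theta$ is $C^k$ in total variation norm, with $\partial^\alpha P_\theta=s_\alpha P_\theta$. For some $q>k+1$, the scores $s_\alpha$, $|\alpha|\le k$, are bounded in $L^q(P_\theta)$ uniformly in $\theta$. If $U$ is continuous, so are $\log^+f_W$, $\log^+f_{VW}$, and $\log(1+\|X\|)$. The roles of $U$ and $V$ may be exchanged.

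The information condition in A3 is automatic in seven of the eight configurations. The moment condition can be enforced by applying $\arctan$ coordinatewise, which preserves CMI. Assumptions A4 and A5 require smoothness in $\theta$ only. Section 5.1 gives broad classes of models in which A4 implies A5.

For a signed measure $\nu$, write $K_S\nu(z)=\int K_S(z,z')\,\nu(dz')$. Under a law $P$, define

$$M_S=K_SP,\qquad \lambda_S=(n-1)M_S,\qquad \mathcal A_Sg=\frac{K_S(gP)}{M_S},$$

$$\phi_S(z)=\mathbb E\log\Big(1+\sum_{j=2}^nK_S(z,Z_j)\Big).$$

**Lemma 1 (Local-mass expansion).** *At every point with $M_S>0$,*

$$\log^+\lambda_S\le\phi_S\le\log(1+\lambda_S). \tag{5}$$

*Under A5, for $1\le|\beta|\le k$ and $n>k+1$,*

$$\Big|\partial^\beta\phi_S-\sum_{\pi\vdash\beta}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{\gamma\in\pi}\mathcal A_Ss_\gamma\Big|\le\varepsilon_k(\lambda_S)\sum_{\pi\vdash\beta}\prod_{\gamma\in\pi}\mathcal A_S|s_\gamma|, \tag{6}$$

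*where the function $\varepsilon_k$ depends only on $k$, is bounded, and tends to zero at infinity.*

No inverse power of $h$ appears in (6), because after taking expectations the derivatives act on the law instead of the kernel.

### 4.2 Theoretical Results

We begin with values at a fixed $\theta$.

**Theorem 1 (Consistency without densities).**

*(a) Under A1–A3, $\widehat I_n^{\rm H}$ and $\widehat I_n^{\rm S}$ converge almost surely to $I(U;V\mid W)\in[0,\infty]$.*

*(b) Suppose A1 holds and $X$ lies in a cube of side $R$. Let $I_h=\sum_S\varsigma_S\mathbb E\log M_S(Z)$. For $n\ge2$, both estimators satisfy*

$$\mathbb E|\widehat I_n-I_h|\le C_D\Big(\frac{|\mathcal Y|(1+R/h)^D}{n}+\frac{\log n}{\sqrt n}\Big). \tag{7}$$

*(c) Suppose A1–A3 hold and $X$ is bounded. If $D=1$, suppose also that $nh_n^2\to\infty$. Then $\widehat I_n^{\,\circ}\to I(U;V\mid W)$ in probability.*

For comparison, the local stochastic term in Anonymous (2027) is $\{\log n/(n\pi_{\min}h^D)\}^{1/2}$, where $\pi_{\min}$ is the smallest stratum probability. It is derived for one configuration. Bound (7) covers all eight, does not involve $\pi_{\min}$, and allows $|\mathcal Y|$ to grow with $n$.

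For the main result, let $\eta_n=h_n$ if $x_\theta$ depends on $\theta$, and let $\eta_n=1$ otherwise.

**Theorem 2 (Uniform consistency of derivatives).** *Let $k\ge0$, and suppose A1, A2, A4, and A5 hold. Then $I(\theta)$ is $C^k$. If $n\eta_n^{2k+\epsilon}\to\infty$ for some $\epsilon>0$, then for every compact $\Theta_0\subset\Theta$,*

$$\max_{|\alpha|\le k}\ \sup_{\theta\in\Theta_0}\big|\partial^\alpha\widehat I_n^{\rm S}(\theta)-\partial^\alpha I(\theta)\big|\longrightarrow0\quad\text{almost surely}. \tag{8}$$

*At each fixed $\theta$, these derivatives converge in $L^2$ whenever $n\eta_n^{2k}\to\infty$.*

The additional bandwidth condition follows from A2 if $2k<D$, or if only the labels depend on $\theta$. Hence A2 suffices for gradients when $D\ge3$ and for Hessians when $D\ge5$.

The two exponents have separate origins. By Lemma 1, the expected derivatives converge once typical neighborhoods contain many observations, which requires $nh^D\to\infty$. A derivative of order $k$ fluctuates about its mean by $O((\log n+h^{-k})/\sqrt n)$ in every dimension.

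**Theorem 3 (Sharpness).** *Let $D\ge1$.*

*(a) Fix any configuration whose categorical variables have at least two levels. If A2 fails, then $\widehat I_n^{\rm H}$ is inconsistent for some law with a smooth density bounded above and away from zero on $\mathcal Y$ times a cube.*

*(b) Let $h_n=n^{-b}$ with $1/(2k)<b<1/D$. There is a model satisfying A1–A5, with scalar $\theta$, binary $U$, and $V\in\mathbb R^D$, for which $|\partial_\theta^k\widehat I_n^{\rm S}(0)|\to\infty$ in probability.*

The law in (a), viewed as a constant model, satisfies A4 and A5. So for $2k<D$, conclusion (8) holds for all models satisfying A1, A4, and A5 if and only if A2 holds. For general $k$, the critical exponent is $1/\max\{D,2k\}$.

Labels that approach one-hot vectors are covered by a deterministic inequality. It involves only their average error, and they may depend arbitrarily on the sample.

**Proposition 1 (Soft-to-hard transfer).** *For any points $X_i$, labels $y_i$, and probability vectors $p_i$, put $\bar\delta=n^{-1}\sum_i(1-p_i(y_i))$. Then*

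$$|\widehat I_n^{\rm S}(p,X)-\widehat I_n^{\rm H}(y,X)|\le4\bar\delta\log(C_D|\mathcal Y|/\bar\delta).$$

## 5 ANALYTICAL EVALUATION

### 5.1 Softmax Classifiers and Noisy Encoders

Let $U$ be categorical and let $\xi=(\xi',N)$, where $N$ is an independent standard Gaussian vector. Suppose that $p_\theta$ depends only on $\xi'$ and that

$$x_\theta=\big(x^0(\xi'),\ g_\theta(\xi')+\sigma N\big),\qquad\sigma>0.$$

Either block may be absent. Then A4 implies A5, whatever the law of $\xi'$.

To see this, take $B$ to depend only on $\xi'$. The input $\xi'$, the label, and the noisy block have density $u_\theta=p_\theta(y)\varphi_\sigma(v-g_\theta)$ with respect to a fixed measure, where $\varphi_\sigma$ is the Gaussian density. For $|\alpha|\le k+1$,

$$|\partial^\alpha u_\theta|\le CB^{|\alpha|}(1+\|v-g_\theta\|)^{|\alpha|}u_\theta.$$

These derivatives are uniformly bounded in $L^1$, so $u_\theta$ is $C^k$ in $L^1$. The law $P_\theta$ is its image under a fixed map. The scores are therefore $\mathbb E[\partial^\alpha u_\theta/u_\theta\mid Z]$, and each of their moments is bounded in $\theta$.

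### 5.2 Consequences for Optimization

Suppose (8) holds and the empirical task loss converges in the same sense. For $k=1$, consider any data-dependent sequence in $\Theta_0$ along which the empirical gradient of (1) tends to zero. Almost surely, each of its limit points is stationary for the population objective.

For $k=2$, consider a population local minimum interior to $\Theta_0$ with positive definite Hessian. On a small fixed ball around it, the empirical objective is eventually strongly convex and has exactly one stationary point. That point converges to the population minimum.

### 5.3 A Model with a Known Conditional-Independence Solution

The original relaxation replaces label matches by $p_i^\top p_j$ inside the logarithm. The following example shows why it cannot be used in Theorem 2.

Let $W$ be constant, $U$ a fair bit, and $V\in\{-1,1\}$. When $U=0$, we observe a hard label with mean $1/2$. When $U=1$, we observe the soft label with mean $\theta\in(0,3/4)$. Independence holds exactly at $\theta=1/2$, and Theorem 2 applies for every $k$.

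Probability vectors with means $t,t'$ have inner product $(1+tt')/2$. With $\bar t=\theta/2+1/4$, the law of large numbers shows that the inner-product estimator converges to

$$J(\theta)=\frac38\log\frac{3/2}{1+\bar t}+\frac18\log\frac{1/2}{1-\bar t}+\frac12\log\frac{1+\theta^2}{1+\theta\bar t}.$$

Here $J(1/2)=0$ and $J'(1/2)=1/10$. The limiting objective thus prefers some dependent representations to the independent one. This is compatible with the transfer theorem of Anonymous (2027), which assumes a one-hot limit.

## 6 DISCUSSION AND LIMITATIONS

Product-kernel CMI estimation can recover an objective and its derivatives at bandwidths too small for pointwise estimation of density derivatives. Theorem 2 assumes fixed dimensions, deterministic bandwidths, and smooth parameterizations. It gives no rate for the smoothing bias, and we have not settled the endpoint $b=1/(2k)$ when $2k>D$.

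Consistent estimation also does not provide a consistent test of exact conditional independence. No such test exists even over bounded densities (Sutherland, 2026). Finally, computation remains quadratic in $n$, and we report no experiments.

## SUPPLEMENTARY MATERIAL

## A COMPLETE PROOFS

Constants $C$ do not depend on $n$, $h$, or $\theta$. Under A2 we take $n$ large enough that $h\le1$.

### A.1 Proof of Lemma 1

For integers $\ell\ge1$ and $r\ge0$, and all $\lambda\ge0$,

$$\int_0^\infty t^{\ell-1}(1+t)^re^{-t}e^{-\lambda(1-e^{-t})}\,dt\le C_{\ell,r}(1+\lambda)^{-\ell}. \tag{9}$$

To see this, split at $t=1$ and use $1-e^{-t}\ge\min(t,1)/2$.

Fix $z$ and omit $S$. Put $a(t)=\int(1-e^{-tK(z,z')})P(dz')$. Since $0\le K\le1$, concavity gives $M(1-e^{-t})\le a(t)\le1$. Hence

$$(1-a(t))^{n-1-\ell}\le e^\ell e^{-\lambda(1-e^{-t})},\qquad0\le\ell\le n-1. \tag{10}$$

For $L=\sum_{j=2}^nK(z,Z_j)$, it follows that

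$$\mathbb E\frac1{1+L}=\int_0^\infty e^{-t}(1-a(t))^{n-1}dt\le\int_0^1e^{-\lambda u}du\le\min(1,1/\lambda).$$

Jensen's inequality now gives both sides of (5).

By (3), $\phi=\int_0^\infty t^{-1}e^{-t}\{1-(1-a)^{n-1}\}dt$. The bound $|\partial^\gamma a|\le t\|\partial^\gamma P\|_{\rm TV}$ justifies differentiation under the integral. Write $\ell=|\pi|$ and let $(n-1)_\ell$ be the falling factorial. The chain rule gives

$$\partial^\beta\phi=\sum_{\pi\vdash\beta}(-1)^{\ell-1}(n-1)_\ell\int_0^\infty\frac{e^{-t}}t(1-a)^{n-1-\ell}\prod_{\gamma\in\pi}\partial^\gamma a\,dt.$$

Since $0\le1-e^{-tK}\le tK$ and $tK-(1-e^{-tK})\le t^2K$,

$$|\partial^\gamma a|\le tM\mathcal A|s_\gamma|,\qquad|\partial^\gamma a-tM\mathcal As_\gamma|\le t^2M\mathcal A|s_\gamma|.$$

Replace each $\partial^\gamma a$ by $tM\mathcal As_\gamma$. By (9) and (10), the term indexed by $\pi$ changes by at most $C(1+\lambda)^{-1}\prod_\gamma\mathcal A|s_\gamma|$. It becomes

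$$(-1)^{\ell-1}(\ell-1)!\,c_\ell\prod_{\gamma\in\pi}\mathcal As_\gamma,\qquad c_\ell=\frac{(n-1)_\ell}{(n-1)^\ell}\,\mathbb E\Big(\frac\lambda{1+L'}\Big)^\ell,$$

where $L'$ is a sum of $n-1-\ell$ independent copies of $K(z,Z)$. Here we used $(\ell-1)!(1+x)^{-\ell}=\int_0^\infty t^{\ell-1}e^{-t(1+x)}dt$.

The same identity, with (9) and (10), bounds the moment of order $\ell+1$ of $\lambda/(1+L')$ by a constant depending only on $\ell$. Thus $c_\ell$ is bounded. Also, $\mathbb EL'\in[\lambda-\ell,\lambda]$, $\operatorname{Var}L'\le\lambda$, and $n-1\ge\lambda$. Along any sequence of choices of $(n,P,h,z)$ with $\lambda\to\infty$, Chebyshev's inequality and uniform integrability give $c_\ell\to1$. This proves (6). ∎

### A.2 Covering and Log-Ratio Estimates

Fix $S$, with continuous dimension $d\le D$, and work in its coordinate space. A *cell* is a label times a cube of the grid of side $h$. Put $\rho(z,z')=1+\|x-x'\|/h$.

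**Lemma 2.** *Let $\mu$ be a finite positive measure.*

*(a) For $F\ge0$, $\int F/K\mu\,d\mu\le e^{d/2}\sum_{\text{cells }Q}\sup_QF$.*

*(b) For each $b\ge0$ there is $C_b$, depending only on $b$ and $D$, such that*

$$\sup_{z'}\int\frac{K(z,z')\rho(z,z')^b}{K\mu(z)}\,\mu(dz)\le C_b.$$

*In particular, $\int K|\nu|/K\mu\,d\mu\le C_0\|\nu\|_{\rm TV}$, where $\|\nu\|_{\rm TV}$ is the total mass of $|\nu|$.*

*(c) If $\nu_n\to g\mu$ in total variation, and $h_n\to0$ or $d=0$, then $K\nu_n/K\mu\to g$ in $L^1(\mu)$.*

*Proof.* On a cell $Q$ we have $K\mu\ge e^{-d/2}\mu(Q)$, which gives (a). For (b), take $F=K(\cdot,z')\rho(\cdot,z')^b$. Only one label contributes, and Gaussian decay bounds the sum over cubes independently of $h$ and $z'$. The last assertion of (b) follows by Fubini's theorem.

For (c), part (b) reduces the problem to $\nu_n=g\mu$. It also shows that the operators $g\mapsto K(g\mu)/K\mu$ are uniformly bounded on $L^1(\mu)$. It therefore suffices to treat the dense class of bounded functions that are Lipschitz in $x$. For these, (b) bounds the $L^1$ error by $C_1h\operatorname{Lip}(g)\|\mu\|_{\rm TV}$. If $d=0$, the error is zero. ∎

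For $T\in\{W,VW\}$, define $\psi_T=\phi_{UT}-\phi_T-\log M_U$. Then

$$\mathbb E\widehat I_n^{\rm S}=\mathbb E\widehat I_n^{\rm H}=\sum_S\varsigma_S\int\phi_S\,dP=\int(\psi_{VW}-\psi_W)\,dP. \tag{11}$$

**Lemma 3.** *Assume A2, and let $P_n\to P$ in total variation. Couple $Z^{(n)}\sim P_n$ and $Z\sim P$ so that $\mathbb P(Z^{(n)}\ne Z)\to0$. Compute $\lambda_S$, $\psi_T$, and $f_{T,n}$ under $P_n$, and evaluate them at $Z^{(n)}$. Then $\lambda_S\to\infty$ and $\psi_T\to\log f_T(Z)$ in probability. Moreover,*

$$-R_n\le\psi_T\le R_n+J_n,$$

*where $R_n\ge0$ is bounded in every $L^\kappa$ with $\kappa<\infty$. If $U$ is categorical, $J_n=0$. Otherwise,*

$$J_n=\log^+f_{T,n}+(D+1)\log(1+\|X^{(n)}\|).$$

*Proof.* Lemma 2(a) gives

$$\mathbb E\frac{(1+\|X^{(n)}\|)^{-D-1}}{\lambda_{UVW}}\le\frac{C|\mathcal Y|}{nh^D}\longrightarrow0. \tag{12}$$

The variables $X^{(n)}$ are tight, so $\lambda_S\ge\lambda_{UVW}\to\infty$ in probability. Put

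$$F_n=\frac{M_{UT}}{M_UM_T}=\frac{K_{UT}P_{n,UT}}{K_{UT}(P_{n,U}\otimes P_{n,T})}.$$

By (5), $\psi_T-\log F_n\to0$ in probability. Apply Lemma 2(c) to the numerator and denominator, with $\mu=P_{UT}+P_U\otimes P_T$. This gives $F_n\to f_T(Z)$ in probability in $(0,\infty]$.

For the bounds, let $\bar\lambda_S=\max(1,\lambda_S)$. By (5), $\psi_T$ is within $\log2$ of $\log\{\bar\lambda_{UT}/(M_U\bar\lambda_T)\}$. Since $\lambda_{UVW}\le\lambda_{UT}\le\lambda_T$,

$$F_n\le\frac{\bar\lambda_{UT}}{M_U\bar\lambda_T}\le\min\Big\{\frac1{M_U},\ F_n\max\Big(1,\frac1{\lambda_{UVW}}\Big)\Big\}. \tag{13}$$

Lemma 2(b) gives

$$\mathbb E[1/F_n]\le C_0,\qquad \mathbb E[F_n/f_{T,n}]\le\int F_n\,d(P_{n,U}\otimes P_{n,T})\le C_0.$$

For categorical $U$, we also have $\mathbb E[1/M_U]\le|\mathcal Y|$. If nonnegative variables have bounded means, their positive logarithms are bounded in every $L^\kappa$. Apply this fact to these three variables and to the one in (12). The asserted bounds then follow from (13). ∎

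### A.3 Proof of Theorem 1

**Fluctuations.** Let $\Gamma_S=\sum_i\log(1+L_{S,i})$, and let $\Gamma_S^{-i}$ be the same statistic with observation $i$ deleted. Omit $S$ and write $K_{ij}=K(Z_i,Z_j)$. Then

$$0\le\Gamma-\Gamma^{-i}-\log(1+L_i)=\sum_{j\ne i}\log\frac{1+L_j}{1+L_j-K_{ij}}\le2\sum_{j\ne i}\frac{K_{ij}}{1+L_j}\le2C_0. \tag{14}$$

We used $1+L_j-K_{ij}\ge(1+L_j)/2$, and then Lemma 2(b) with $\mu=\sum_j\delta_{Z_j}$.

Replacing one observation therefore changes $\widehat I_n^{\rm H}$ by at most $4(\log n+2C_0)/n$. The bounded-differences inequality yields

$$\|\widehat I_n^{\rm H}-\mathbb E\widehat I_n^{\rm H}\|_4\le C_D\,\frac{\log n}{\sqrt n}. \tag{15}$$

Conditional Jensen gives the same bound for $\widehat I_n^{\rm S}$. By Borel–Cantelli, both centered estimators tend to zero almost surely.

**Part (a).** By symmetry, assume that $U$ is categorical, or that $I(U;W)$ and $\mathbb E\log(1+\|X\|)$ are finite. Apply Lemma 3 with $P_n=P$. If $I(U;T)<\infty$, then $\psi_T$ is uniformly integrable, so $\mathbb E\psi_T\to I(U;T)$. If $I(U;T)=\infty$, the same conclusion follows from Fatou's lemma, since the negative parts are uniformly integrable. Now use (11), the finiteness of $I(U;W)$, and the chain rule

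$$I(U;VW)=I(U;W)+I(U;V\mid W).$$

**Part (b).** By (5), $0\le\phi_S-\log\lambda_S\le1/\lambda_{UVW}$. Hence Lemma 2(a) gives

$$|\mathbb E\widehat I_n-I_h|\le2\,\mathbb E\frac1{\lambda_{UVW}}\le\frac{2e^{D/2}|\mathcal Y|(2+R/h)^D}{n-1}.$$

Combine this with (15).

**Part (c).** With probability tending to one, every observed label occurs at least twice. On this event, let $r_i$ be the distance from $X_i$ to its nearest neighbor with the same label. Then $L_i=L_{UVW,i}\ge e^{-r_i^2/(2h^2)}$. The inequality $\log(1+1/L)\le2/(1+L)+\log^+(1/L)$ gives

$$|\widehat I_n^{\,\circ}-\widehat I_n^{\rm H}|\le\frac2n\sum_i\log(1+1/L_i)\le\frac4n\sum_i\frac1{1+L_i}+\frac1{nh^2}\sum_ir_i^2.$$

By Section A.1 and Lemma 3, the first term has expectation at most $4\mathbb E\min(1,1/\lambda_{UVW})\to0$.

For the second term, embed the points in $\mathbb R^{D'}$ with $D'=\max(D,2)$. Within each label, the open balls of radii $r_i/2$ around the points are disjoint and lie in a fixed bounded set. Thus $\sum_ir_i^{D'}\le C$. By Hölder's inequality, the second term is at most $C(nh^{D'})^{-2/D'}\to0$. ∎

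### A.4 Proof of Theorem 2

For fixed $n$, the estimates in Step 2 bound all derivatives of $\widehat I_n^{\rm S}$ through order $k+1$ by a polynomial in the variables $B_i=B(\xi_i)$. Differentiation therefore commutes with expectation.

**Step 1: Expected derivatives.** Let $\bar I_n(\theta)=\mathbb E\widehat I_n^{\rm S}(\theta)$ and $s_\emptyset=1$. Differentiating (11) gives, for $|\alpha|\le k$,

$$\partial^\alpha\bar I_n=\int\Big[s_\alpha(\psi_{VW}-\psi_W)+\sum_S\varsigma_S\sum_{\emptyset\ne\beta\subseteq\alpha}s_{\alpha\setminus\beta}\,\partial^\beta\phi_S\Big]dP_\theta. \tag{16}$$

Take any sequence $\theta_n\to\theta\in\Theta$. Evaluate (16) at $\theta_n$, using the coupling of Lemma 3. Each factor converges in probability:

- The scores converge to their values under $P_\theta$. Indeed, the densities of $P_{\theta_n}$ and $\partial^\gamma P_{\theta_n}$ converge in $L^1$ of a common dominating measure.
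- Lemma 3 gives $\psi_T\to\log f_T$ and $\lambda_S\to\infty$.
- Lemma 2(c), applied to the $S$-marginals of $\partial^\gamma P_{\theta_n}$ and $P_{\theta_n}$, gives $\mathcal A_Ss_\gamma\to\mathbb E_\theta[s_\gamma\mid Z_S]$. Jensen's inequality and Lemma 2(b) give $\|\mathcal A_S|s_\gamma|\|_q^q\le C_0\|s_\gamma\|_q^q$ under $P_{\theta_n}$. Hence $\partial^\beta\phi_S$ converges by (6).

By A5, (6), and Lemma 3, the integrand is bounded by a finite sum of products of at most $k+1$ variables bounded in $L^q$. Since $q>k+1$, it is uniformly integrable. Thus $\partial^\alpha\bar I_n(\theta_n)$ converges to a limit $H_\alpha(\theta)$ that does not depend on the sequence, and $H_\emptyset=I$.

Convergence along every convergent parameter sequence implies that $H_\alpha$ is continuous and that $\partial^\alpha\bar I_n\to H_\alpha$ locally uniformly. Consequently $I$ is $C^k$ and

$$\partial^\alpha\bar I_n\to\partial^\alpha I\quad\text{locally uniformly for }|\alpha|\le k. \tag{17}$$

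**Step 2: The effect of one observation.** Fix $S$, a label $y$, and $\alpha$ with $r=|\alpha|\le k+1$. Abbreviate $p_i=p_{S,i}(y)$, $G_{ij}=G_{S,ij}$, $\Lambda_i=\Lambda_{S,i}(y)$, and $\eta=\eta_n$. The statistic $n\widehat I_n^{\rm S}$ is a fixed finite signed sum of statistics of the form $\Phi=\sum_ip_i\Lambda_i$. Deleting observation $i$ changes $\Phi$ by

$$\Delta_i=\Phi-\Phi^{-i}=p_i\Lambda_i+\sum_{j\ne i}p_j(\Lambda_j-\Lambda_j^{-i}).$$

Set $A_{ii}=0$, and for $j\ne i$ define

$$\hat\lambda_i=\sum_{l\ne i}p_lG_{il},\qquad A_{ij}=\frac{p_jG_{ij}}{1+\hat\lambda_i},\qquad\rho_{ij}=1+\frac{\|X_{S,i}-X_{S,j}\|}h,$$

$$w_{ij}=(B_i+B_j)\rho_{ij},\qquad\omega_i=1+\sum_{j\ne i}A_{ij}w_{ij}^r.$$

We have

$$\sum_jA_{ij}\le1,\qquad\sum_ip_iA_{ij}\rho_{ij}^b\le C_b. \tag{18}$$

The second inequality is Lemma 2(b) for $\mu=\sum_ip_i\delta_{X_{S,i}}$, whose local mass at $X_{S,i}$ is $p_i+\hat\lambda_i\le1+\hat\lambda_i$. Since $w_{ij}^b\le C(B_i^{2b}+B_j^{2b}+\rho_{ij}^{2b})$, (18) implies

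$$\sum_{i,j}p_iA_{ij}w_{ij}^b\le C\sum_iB_i^{2b}. \tag{19}$$

Put $a_{ij}(t)=p_j(1-e^{-tG_{ij}})$. By A4 and the chain rule, $|\partial^\gamma G_{ij}|\le CG_{ij}(w_{ij}/\eta)^{|\gamma|}$. Therefore, for $0\le|\gamma|\le r$,

$$|\partial^\gamma a_{ij}(t)|\le Ct(1+t)^{|\gamma|}p_jG_{ij}(w_{ij}/\eta)^{|\gamma|}. \tag{20}$$

Differentiating the product in (4) assigns the blocks of a partition to distinct factors. Since $\sum_{j\ne i}a_{ij}\ge\hat\lambda_i(1-e^{-t})$, the product with at most $r+1$ factors omitted is at most $e^{r+1}e^{-\hat\lambda_i(1-e^{-t})}$. Thus (9) and (20) give, for $1\le|\beta|\le r$,

$$|\partial^\beta\Lambda_i|\le C\eta^{-r}\sum_{\pi\vdash\beta}\prod_{\gamma\in\pi}\sum_jA_{ij}w_{ij}^{|\gamma|}\le C\eta^{-r}\omega_i. \tag{21}$$

The last step uses Hölder's inequality in the form $\sum_jA_{ij}w_{ij}^{|\gamma|}\le\omega_i^{|\gamma|/r}$.

Next,

$$\Lambda_j-\Lambda_j^{-i}=\int_0^\infty\frac{e^{-t}}t\,a_{ji}(t)\prod_{l\ne i,j}(1-a_{jl}(t))\,dt.$$

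Every term in a derivative of this expression contains $a_{ji}$ or one of its derivatives. The same argument therefore gives, for $0\le|\beta|\le r$,

$$|\partial^\beta(\Lambda_j-\Lambda_j^{-i})|\le C\eta^{-r}A_{ji}w_{ji}^r\omega_j. \tag{22}$$

Combine (21) and (22) with $0\le\Lambda_i\le\log n$, $|\partial^\gamma p_i|\le B_ip_i$, and $B_j\le w_{ji}$. Leibniz's rule yields

$$|\partial^\alpha\Delta_i|\le B_i\log n+C\eta^{-r}\Big(p_iB_i\omega_i+\sum_jp_jA_{ji}w_{ji}^{r+1}\omega_j\Big). \tag{23}$$

Fix $\kappa\ge2$. By (18), $\sum_jp_jA_{ji}\le C_0$. Jensen's inequality bounds the $\kappa$th power of the bracket in (23) by

$$C\Big(B_i^{2\kappa}+p_i\omega_i^{2\kappa}+\sum_jp_jA_{ji}\big(w_{ji}^{2\kappa(r+1)}+\omega_j^{2\kappa}\big)\Big).$$

It also gives $\omega_i^{2\kappa}\le C(1+\sum_jA_{ij}w_{ij}^{2\kappa r})$. By (18) and (19), the sum of the last display over $i$ is at most $C\sum_iB_i^{4\kappa(r+1)}$. Taking expectations and using exchangeability, we obtain

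$$\|\partial^\alpha\Delta_i\|_\kappa\le C(\log n+\eta^{-r}). \tag{24}$$

**Step 3: Pointwise fluctuations.** Let $\mathbb E_i$ denote conditioning on $\xi_1,\dots,\xi_i$. Since $\Phi^{-i}$ does not depend on $\xi_i$, the martingale differences of $\partial^\alpha\Phi$ are $d_i=(\mathbb E_i-\mathbb E_{i-1})\partial^\alpha\Delta_i$. For $\kappa\ge2$, Burkholder's inequality gives $\|\sum_id_i\|_\kappa\le C_\kappa(\sum_i\|d_i\|_\kappa^2)^{1/2}$. By (24),

$$\sup_\theta\big\|\partial^\alpha(\widehat I_n^{\rm S}-\bar I_n)(\theta)\big\|_\kappa\le C\,\frac{\log n+\eta^{-|\alpha|}}{\sqrt n},\qquad|\alpha|\le k+1. \tag{25}$$

Together with (17), this proves the pointwise assertion.

**Step 4: Uniform fluctuations.** Cover $\Theta_0$ by $O(\eta^{-m})$ closed cubes $Q\subset\Theta$ of side $c\eta$, with $c>0$ fixed. For $\kappa>m$ and $F\in C^1(Q)$, Morrey's inequality, rescaled to $Q$, states that

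$$\sup_Q|F|^\kappa\le\frac C{|Q|}\int_Q\big(|F|^\kappa+\eta^\kappa\|\nabla F\|^\kappa\big).$$

Apply it to $F=\partial^\alpha(\widehat I_n^{\rm S}-\bar I_n)$ with $|\alpha|\le k$. By (25),

$$\mathbb E\sup_{\Theta_0}|F|^\kappa\le C\eta^{-m}\Big(\frac{\log n+\eta^{-k}}{\sqrt n}\Big)^\kappa.$$

Eventually $\eta^{-1}\le n^{1/(2k+\epsilon)}$. Hence $\eta^{-m}$ grows at most polynomially, while the bracket is $O(n^{-\delta})$ for some $\delta>0$ independent of $\kappa$. For large $\kappa$ the bound is summable in $n$. Borel–Cantelli and (17) prove (8). ∎

### A.5 Proof of Theorem 3

**Part (a).** Let $P^0$ be uniform on $\mathcal Y\times[-1/2,1/2]^D$. Choose nonzero mean-zero functions $\chi_U,\chi_V,\chi_W$ bounded by one, taking them linear for continuous variables. Define

$$dP^1=\big(1+\tfrac12\chi_U(u)\chi_V(v)\chi_W(w)\big)\,dP^0.$$

The two laws have the same two-variable marginals. Their CMIs are $0$ and $c_*=\mathrm{KL}(P^1\|P^0)>0$. Multiplying $X$ by $R>0$ preserves these facts. With $L=L_{UVW,1}$,

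$$\mathbb E_{P^1}\widehat I_n^{\rm H}-\mathbb E_{P^0}\widehat I_n^{\rm H}=\mathbb E_{P^1}\log(1+L)-\mathbb E_{P^0}\log(1+L). \tag{26}$$

Bound (15) holds for every bandwidth. Consistency under both laws would therefore force (26) to converge to $c_*$.

Suppose $nh_n^D$ is bounded along a subsequence. Each expectation on the right lies in $[0,Cnh_n^DR^{-D}]$. A large fixed $R$ makes (26) smaller than $c_*/2$ along that subsequence.

Suppose instead that $h_n\ge c>0$ along a subsequence. Every Gaussian factor is then at least $e^{-DR^2/(2c^2)}$. Hence $\log(1+L)$ is within $DR^2/(2c^2)$ of the statistic computed from the labels alone. Since $D\ge1$, the labels have the same law under $P^0$ and $P^1$. A small fixed $R$ again makes (26) smaller than $c_*/2$.

**Part (b).** Choose $0<\delta<\min\{1/4,\ bk-1/2\}$. Let $W$ be constant and let $U$ be uniform on $\{-1,1\}$. Independently of $U$, let $V$ have density

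$$g(v)\propto(1+\|v\|^2)^{-(D+\delta)/2}.$$

Set $V_\theta=V+\theta Ue_1$. Assumption A4 holds with $B=1$. Every derivative of $g$ is bounded by a multiple of $g$, so A5 holds too. All labels are hard, and only $\Gamma_{VW}$ depends on $\theta$.

*Isolated pairs.* The function $\zeta(u)=\log(1+e^{-\|u\|^2/2})$ is not polynomial in $u_1$. We can therefore choose $u_0\ne0$ and $0<r<\|u_0\|/2$ such that $|\partial_1^k\zeta|$ is bounded away from zero on the ball of radius $2r$ around $u_0$.

Put $s=4h\log n$, and define $R$ by $nR^{-D-\delta}s^D=1$. Then $R\to\infty$, and $R\le n$ for large $n$. Place a grid of disjoint cubes of side $s$ inside $[R,2R]^D$. Their number is of order

$$(R/s)^D=nR^{-\delta}\ge n^{1-\delta},$$

and each has probability of order $1/n$ under $g$.

Call a cube with center $v$ *good* if it contains exactly two sample points, one within $rh$ of $v+hu_0$ and the other within $rh$ of $v$. Each cube is good with probability at least $c(\log n)^{-2D}$. The number $N$ of good cubes thus has mean at least $cn^{1-\delta}(\log n)^{-2D}$. Replacing one point changes $N$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}N\le2n$. It follows that

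$$\mathbb P(N\ge n^{1-2\delta})\to1. \tag{27}$$

*Removing interactions.* For large $n$, each good pair is at distance at least $h\log n$ from all other sample points. At $\theta=0$, the corresponding kernel entries and their first $k$ derivatives are at most $Ch^{-k}e^{-(\log n)^2/4}$.

Now $\partial_\theta^k\log(1+L_{VW,i})$ is a fixed polynomial in $(1+L_{VW,i})^{-1}$ and the derivatives of $L_{VW,i}$. All these arguments are bounded by powers of $n$. Deleting the entries between good pairs and other points therefore changes $\partial_\theta^k\Gamma_{VW}(0)$ by $o(1)$, uniformly over samples. Consequently,

$$-n\,\partial_\theta^k\widehat I_n^{\rm S}(0)=\Xi+2h^{-k}\sum_{\text{good }(i,j)}\partial_1^k\zeta\Big(\frac{V_i-V_j}h\Big)(U_i-U_j)^k+o(1).$$

Here $V_i$ denotes the point near $v+hu_0$, and $\Xi$ does not depend on the signs of the good pairs.

*Anti-concentration.* Condition on all the $V_i$ and on the remaining signs. The $N$ summands are independent and uniformly bounded, and their variances are bounded away from zero. By the Berry–Esseen theorem, their sum falls in any given interval of length $l$ with probability at most $C(l+1)/\sqrt N$. For every fixed $a>0$, (27) now gives

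$$\mathbb P\big(|\partial_\theta^k\widehat I_n^{\rm S}(0)|\le a\big)\le\frac{C\{(a+1)n^{1-bk}+1\}}{n^{1/2-\delta}}+o(1)\longrightarrow0.\qquad∎$$

### A.6 Proof of Proposition 1

Fix $S$, and consider two labelings that agree outside a set $E$ of $\ell\ge1$ indices. For either labeling, put $N_i=1+L_{S,i}$. Let $\bar N_i=\sum_{j=1}^nG_{S,ij}$, which does not depend on the labels. Applying Lemma 2(b) for each $j$ and each label gives $\sum_i\bar N_i/N_i\le C_0|\mathcal Y|n$. By Jensen's inequality,

$$0\le\sum_{i\in E}\log(\bar N_i/N_i)\le\ell\log(C_0|\mathcal Y|n/\ell).$$

Delete the observations in $E$ and reinsert them one at a time. By (14), the terms of $\Gamma_S$ indexed outside $E$ increase by a total between $0$ and $2C_0\ell$. Hence, for both labelings,

$$-\ell\log(C_0|\mathcal Y|n/\ell)\le\Gamma_S-\Gamma_S^{-E}-\sum_{i\in E}\log\bar N_i\le2C_0\ell.$$

The subtracted terms are the same for the two labelings. The two hard estimates therefore differ by at most $4(\ell/n)\log(C_D|\mathcal Y|n/\ell)$, where $C_D=C_0e^{2C_0}$.

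Finally, take one labeling to be $(y_i)$ and draw the other independently from $(p_i)$. The fraction of disagreements has mean $\bar\delta$. The function $x\mapsto x\log(C_D|\mathcal Y|/x)$, with value $0$ at $x=0$, is concave. Jensen's inequality completes the proof. ∎
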